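# A Removability-Based Approach to Subquadratic Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard constraint-based methods for causal structure learning spend at least one conditional independence (CI) test on every pair of the $p$ variables, and a known $\Omega(p^2)$ lower bound suggests that this cannot be avoided. That bound, however, is proved on the empty graph. In this paper, we ask which properties of the causal graph force the quadratic cost. The answer involves a parameter $h$ that we call the *span*. In a connected graph, $h-1$ is the largest number of colliders that must be crossed to get from one variable to another. For every fixed bound of at least two on the in-degree, we show that $\Theta(p(h+\Delta+\log p))$ CI tests are necessary and sufficient, where $\Delta\ge 3$ bounds the degree. Our algorithm is deterministic and needs no side information. Its main idea is to condition on the removable variables of the part of the graph explored so far, after which a single test compares a new variable with that whole part. In particular, a bounded-degree graph with one source, one sink, or logarithmic diameter is learned with $\mathcal O(p\log p)$ tests, whereas a path with alternating directions requires $\Omega(p^2)$.

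## 1 Introduction

Constraint-based methods recover the Markov equivalence class of a causal directed acyclic graph (DAG) from CI tests, and their cost is usually measured by the number of tests. The PC algorithm (Spirtes et al., 2000) prunes a complete graph. Margaritis and Thrun (1999) and Pellet and Elisseeff (2008) first compute Markov boundaries in order to narrow the search.

Mokhtarian et al. (2021) introduced *removable* variables and the recursive method MARVEL. Given the Markov boundaries, MARVEL needs only $\mathcal O(p\Delta_{in}^2 2^{\Delta_{in}})$ tests, where $\Delta_{in}$ is the maximum in-degree. On a sparse graph, nearly all of its cost therefore lies in the $\Theta(p^2)$ tests that produce its input. Later recursive methods keep this term (Mokhtarian et al., 2025). Franquesa Monés et al. (2026) obtained a bound in terms of the undirected cliques of the essential graph, but it is not subquadratic either.

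Mokhtarian et al. (2021) also proved that $\Omega(p^2+p\Delta_{in}2^{\Delta_{in}})$ tests are necessary. Their hard instances are the empty graph and a disjoint union of cliques. Both are disconnected, and in both *every* variable is removable. This raises a question: is the quadratic term still necessary when the graph is connected, or when it has few removable variables?

In this paper, we show that connectivity alone does not help, that having few removable variables does, and that one parameter explains both facts. Our contributions are the following.

- We show that removable variables can be used for conditioning as well as for elimination. Given the removable variables of an explored region, one CI test decides whether a new variable shares an ancestor with any variable of that region (Theorem 5).
- We propose a method, called RELAY, that learns every DAG. For fixed $\Delta_{in}$, it uses $\mathcal O(p(h+\Delta+\log p))$ tests, where $h$ is the span (Theorem 9 and Proposition 10). For arbitrary $\Delta_{in}$, its bound is never worse than that of MARVEL by more than a constant factor.
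- We prove a matching lower bound, which holds for randomized algorithms on connected graphs of in-degree two (Theorem 12).

Figure 1 shows two graphs with the same skeleton that lie at opposite ends of this range.

$$
\begin{array}{lll}
\bullet\to\bullet\to\bullet\to\bullet\to\cdots\to\bullet & \quad h=1 & \quad \Theta(p\log p)\text{ tests}\\
\bullet\to\bullet\leftarrow\bullet\to\bullet\leftarrow\cdots\leftarrow\bullet & \quad h=(p+1)/2 & \quad \Theta(p^2)\text{ tests}
\end{array}
$$

*Figure 1: Two orientations of a path whose labels are unknown ($p$ odd).*

To the best of our knowledge, this is the first subquadratic bound on the number of CI tests for a class of DAGs that allows v-structures and unbounded treewidth. The closest earlier results concern other models. Jagadish and Sen (2013) learn undirected trees from $\mathcal O(\Delta^2p\log^2p)$ single-vertex separator queries. Lugosi et al. (2021) learn Gaussian undirected models of bounded degree and treewidth from a near-linear number of covariance entries. Bello and Honorio (2018) give a quadratic lower bound for directed-path queries on two-layer graphs of v-structures. Our hard instances resemble theirs, but we must also handle arbitrary conditioning sets.

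We also borrow two ideas. Treating reconstruction as the verification of a growing graph follows Kannan et al. (2015). Searching among second neighbors appears in Peixoto (2024), whose subquadratic bound is conditional on a conjecture.

Section 2 fixes the notation and defines the span. Section 3 presents RELAY, and Section 4 contains the upper and lower bounds. The proofs are in Appendix A.

## 2 Preliminaries and Problem Description

Let $\mathcal G$ be a DAG on a set $\mathbf V$ of $p$ variables, with maximum degree $\Delta$ and maximum in-degree $\Delta_{in}$. We write $N_X$, $\mathrm{Pa}_X$ and $\mathrm{Ch}_X$ for the neighbors, parents and children of $X$. A *source* has no parents and a *sink* has no children. The ancestors $\mathrm{An}(\mathbf A)$ and descendants $\mathrm{De}(\mathbf A)$ of a set include the set itself. A set $\mathbf A$ is *ancestral* if $\mathrm{An}(\mathbf A)=\mathbf A$ and *closed* if $\mathrm{De}(\mathbf A)=\mathbf A$. The subgraph induced by $\mathbf A$ is $\mathcal G[\mathbf A]$.

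A *CI test* asks whether $X\perp Y\mid\mathbf S$, where $X$ and $Y$ are distinct single variables. By convention, $X$ and $Y$ are dropped from $\mathbf S$ if they belong to it. We assume causal sufficiency, the Markov property, faithfulness and error-free tests, so each test reports d-separation in $\mathcal G$. The goal is to output the essential graph of $\mathcal G$, which is determined by its skeleton and v-structures (Verma and Pearl, 1991).

### 2.1 Markov Boundaries and Removable Variables

The *moral graph* of a DAG joins two vertices if they are neighbors or have a common child. We write $\mathrm{mor}(\mathbf A)$ for the moral graph of $\mathcal G[\mathbf A]$, and put $\mathcal M=\mathrm{mor}(\mathbf V)$. The neighborhood of $X$ in $\mathcal M$ is its Markov boundary $\mathit{Mb}_X$. Let $m$ be the number of edges of $\mathcal M$ and $\alpha$ its maximum degree. Then $m\le p\Delta_{in}^2$ and $\alpha\le\Delta_{in}\Delta$.

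**Fact A** (Lauritzen et al., 1990). *$X\not\perp Y\mid\mathbf S$ if and only if $\mathrm{mor}(\mathrm{An}(\mathbf S\cup\{X,Y\}))$ has a path between $X$ and $Y$ with no inner vertex in $\mathbf S$.*

In particular, $X-Y$ is an edge of $\mathcal M$ if and only if $X\not\perp Y\mid\mathbf V$. The next definition and two facts are due to Mokhtarian et al. (2021).

**Definition 1 (Removable).** A vertex is *removable* in a DAG if deleting it changes no d-separation relation among the other vertices.

**Fact B.** *$X$ is removable exactly when each child $Z$ of $X$ satisfies both of the following.*

- *Condition 1: $N_X\subseteq N_Z\cup\{Z\}$.*
- *Condition 2: $\mathrm{Pa}_Y\subseteq\mathrm{Pa}_Z$ for all $Y\in\mathrm{Ch}_X\cap\mathrm{Pa}_Z$.*

*In particular, sinks are removable.*

**Fact C.** *From the Markov boundaries of a DAG on $n$ vertices, MARVEL finds the essential graph with $\mathcal O(n\Delta_{in}^22^{\Delta_{in}})$ CI tests, without knowing $\Delta_{in}$.*

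### 2.2 The Span

A *walk* is a sequence $V_0,\dots,V_n$ in which consecutive vertices are adjacent. Vertices may repeat. A *collider* on a walk in $\mathcal G$ is a position $j$ with $V_{j-1}\to V_j\leftarrow V_{j+1}$.

A walk without colliders is a *trek*. It has the form $V_0\leftarrow\cdots\leftarrow V_j\to\cdots\to V_n$, and $V_j$ is its *top*. Every subwalk of a trek is a trek, and every vertex of a trek is an ancestor of one of its ends.

**Definition 2 (Span).** For $X,Y$ in the same connected component, let $\kappa(X,Y)$ be the least number of colliders on a walk between them. The *span* of $\mathcal G$ is
$$h=\sum_{\mathbf C}\Big(1+\max_{X,Y\in\mathbf C}\kappa(X,Y)\Big),$$
where the sum is over the connected components of $\mathcal G$.

The empty graph has span $p$. Several natural conditions make the span small.

**Proposition 3.** *The span is at most the number of sources. It is at most twice the number of sinks, and hence at most twice the number of removable variables. If the skeleton is connected and has diameter $\delta$, then $h\le1+\delta/2$.*

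## 3 RELAY Method

Our method starts from an arbitrary variable $Q$ and explores its component in layers. Each round finds the vertices of the next layer, learns their edges in $\mathcal M$, and updates the removable variables of the explored region. We call the method *Removability-based Exploration by LAYers (RELAY)*.

Subsections 3.1 to 3.3 give the tools for these three tasks, and Subsection 3.4 combines them.

### 3.1 Finding the Next Layer

Define
$$\mathbf D_0=\{Q\},\qquad \mathbf D_{i+1}=\mathrm{De}(\mathrm{An}(\mathbf D_i)).$$
Thus $\mathbf D_{i+1}$ consists of the vertices joined to $\mathbf D_i$ by a trek. Each $\mathcal G[\mathbf D_i]$ is connected, and $\mathbf D_i$ is closed for $i\ge1$. Let $\mathbf R_i$ be the set of vertices that are removable in $\mathcal G[\mathbf D_i]$. Note that $\mathbf R_0=\{Q\}$.

Testing a variable against every member of $\mathbf D_i$ would be too expensive, so we test it against $Q$ alone. The conditioning set must then open the colliders of $\mathbf D_i$ without cutting $Q$ off from any edge that enters $\mathbf D_i$. The set $\mathbf R_i$ opens the colliders because it contains the sinks of $\mathcal G[\mathbf D_i]$. It may also contain many vertices that are not sinks. The next lemma is the reason why these do no harm.

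**Lemma 4.** *Let $i\ge1$, and let $Z\to T$ be an edge with $Z\notin\mathbf D_i$ and $T\in\mathbf D_i$. Then $T$ has a parent $P\in\mathbf D_i$ such that $P=Q$ or $P\notin\mathbf R_i$.*

**Theorem 5 (Layer test).** *For $i\ge0$ and $Y\notin\mathbf D_i$,*
$$Y\in\mathbf D_{i+1}\iff Y\not\perp Q\mid\mathbf R_i.$$

### 3.2 Turning a Dependence into an Edge

RELAY maintains a subgraph $\mathcal H$ of $\mathcal M$, in which the neighborhood of $Y$ is denoted by $H_Y$. When a test finds a dependence that $\mathcal H$ cannot explain, we would like to locate a missing edge by binary search. The obstacle is that d-separation is not monotone: a larger conditioning set can both block and open paths. Removability helps here as well.

**Lemma 6.**

1. *If $X\not\perp Y\mid\mathbf S$ and $X\perp Y\mid\mathbf S\cup\{Z\}$, then $Z$ is not removable in $\mathcal G$.*
2. *If no vertex of $\mathbf U$ is removable in $\mathcal G$, then $X\not\perp Y\mid\mathbf V\setminus\mathbf U$ if and only if $\mathcal M$ has a path between $X$ and $Y$ whose inner vertices all lie in $\mathbf U$.*

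RELAY therefore also maintains a set $\mathbf K$ of vertices known to be non-removable in $\mathcal G$. Part 1 supplies members of $\mathbf K$, and each is paid for only once. By part 2, tests are monotone as long as we condition on everything outside $\mathbf K$.

**Lemma 7.** *Suppose that $W\notin H_Y\cup\{Y\}$, that $H_Y\subseteq\mathbf S$, and that $Y\not\perp W\mid\mathbf S$. There is a procedure $\mathrm{Extend}(Y,W,\mathbf S)$ that adds $a\ge0$ new non-removable vertices to $\mathbf K$ and $b\ge1$ new edges of $\mathcal M$ to $\mathcal H$, using $\mathcal O((a+b)\log p)$ CI tests.*

### 3.3 Updating the Removable Variables

Define the layers by $\mathbf L_1=\mathbf D_1$ and $\mathbf L_i=\mathbf D_i\setminus\mathbf D_{i-1}$ for $i\ge2$, and put $\mathbf L_i=\varnothing$ for $i\le0$. Removability is a local property, so it is enough to run MARVEL on the last three layers, $\mathbf J_i=\mathbf L_{i-2}\cup\mathbf L_{i-1}\cup\mathbf L_i$.

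**Lemma 8.** *Let $i\ge1$. Given $\mathbf L_1,\dots,\mathbf L_i$, $\mathbf R_{i-1}$ and $\mathcal M[\mathbf D_i]$, the set $\mathbf R_i$ can be found with $m_i+\mathcal O(|\mathbf J_i|\Delta_{in}^22^{\Delta_{in}})$ CI tests, where $m_i$ is the number of edges of $\mathcal M[\mathbf J_i]$.*

### 3.4 Algorithm

Let $\mathbf F$ be the set of vertices found in the current round. An ordered pair $(Y,W)$ is *eligible* if $Y\in\mathbf F$, $W\notin H_Y\cup\{Y\}$, and either $W=Q$ or $H_W\cap H_Y\neq\varnothing$. In words, each new vertex is compared only with $Q$ and with its current second neighbors.

**Algorithm 1: RELAY**

```
 1  H ← graph on V with no edges;  K ← ∅;  V' ← V
 2  while V' ≠ ∅:
 3      choose Q ∈ V';  D ← {Q};  R ← {Q}
 4      loop:
 5          F ← {Y ∈ V' \ D : Y and Q are dependent given R}
 6          if F = ∅: exit the loop
 7          while some eligible pair (Y,W) is unmarked:
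 8              if Y, W are dependent given V: add Y–W to H
 9              else if Y, W are dependent given R ∪ H_Y: Extend(Y, W, R ∪ H_Y)
10              else: mark (Y,W)
11          D ← D ∪ F;  update R by Lemma 8
12      V' ← V' \ D
13  return the output of MARVEL with Markov boundaries (H_X : X ∈ V)
```

A marked pair is never examined again in line 7, even if $H_Y$ grows later.

**Theorem 9 (Correctness of RELAY).** *At line 13, $\mathcal H=\mathcal M$. Hence Algorithm 1 returns the essential graph of $\mathcal G$.*

## 4 Complexity Analysis

We first bound the number of tests that RELAY performs, and then show that this bound is optimal for fixed in-degree.

**Proposition 10.** *Algorithm 1 performs*
$$\mathcal O\big(ph+p\Delta_{in}^2(\alpha+\log p+2^{\Delta_{in}})\big)$$
*CI tests, and never more than $\mathcal O(p^2+p\Delta_{in}^22^{\Delta_{in}})$. For fixed $\Delta_{in}$, it performs $\mathcal O(p(h+\Delta+\log p))$ tests.*

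Proposition 3 now gives the following.

**Corollary 11.** *For fixed $\Delta$, RELAY performs $\mathcal O(p\log p)$ CI tests whenever $\mathcal G$ has $\mathcal O(\log p)$ sources, or $\mathcal O(\log p)$ sinks, or a connected skeleton of diameter $\mathcal O(\log p)$.*

The first case includes every system in which no two variables are marginally independent, since such a system has a single source. The last case is typical of regular graphs: for fixed $\Delta\ge3$, almost every $\Delta$-regular graph has diameter $\mathcal O(\log p)$ (Bollobás and Fernandez de la Vega, 1982). The corollary applies to all acyclic orientations of these graphs.

**Theorem 12.** *There is an absolute constant $c>0$ such that the following holds for all large $p$ and all integers $1\le h\le p$ and $3\le\Delta\le p$. Consider the connected DAGs on $p$ vertices with in-degree at most two, degree at most $\Delta$, and span at most $h$. A possibly randomized algorithm that finds the essential graph of each of them with probability at least $2/3$ must perform at least*
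$$c\,p\,(h+\Delta+\log p)$$
*CI tests in the worst case.*

By Fact C, only $\mathcal O(p)$ tests are needed on these graphs once the Markov boundaries are known. Hence a lower bound of the same order holds for Markov boundary discovery alone.

**Corollary 13.** *Fix $\Delta\ge3$ and let $4\log_2p\le\delta\le p$. Learning connected DAGs of degree at most $\Delta$ and diameter at most $\delta$ takes $\Theta(p\delta)$ CI tests in the worst case. Learning DAGs whose skeleton is a path takes $\Theta(p^2)$.*

*Table 1: Worst-case number of CI tests for fixed $\Delta\ge3$.*

| Class of DAGs | MARVEL with total conditioning | Optimum, attained by RELAY |
|---|---|---|
| One source, or one sink | $\Theta(p^2)$ | $\Theta(p\log p)$ |
| Diameter at most $\delta$, with $\delta\ge 4\log_2p$ | $\Theta(p^2)$ | $\Theta(p\delta)$ |
| Span at most $h$ | $\Theta(p^2)$ | $\Theta(p(h+\log p))$ |
| Skeleton is a path | $\Theta(p^2)$ | $\Theta(p^2)$ |

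## 5 Conclusion

For bounded in-degree, we determined the worst-case number of CI tests as a function of the order, degree and span of the causal graph. A quadratic cost is forced only by many components, long chains of unavoidable colliders, or vertices of large degree. MARVEL uses Markov boundaries to find removable variables, and RELAY shows that removable variables in turn speed up the search for Markov boundaries.

These results concern error-free tests. RELAY uses large conditioning sets, as total conditioning does, and it relies on dependence along long paths, which can be weak. We make no claim about its accuracy on finite samples.

## Appendix A. Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 3.** Take a walk between $X$ and $Y$ with $k=\kappa(X,Y)$ colliders. The colliders cut it into $k+1$ treks.

Suppose that the tops of two of these treks have a common ancestor. Replace the part of the walk between them by a walk up to that ancestor and down again. This deletes at least one collider and creates none, which is impossible. So the component has at least $k+1$ sources.

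Suppose that two colliders have a common descendant. Replace the part between them by a walk down to that descendant and up again. This leaves one collider in place of at least two, which is also impossible. So the component has at least $\max(k,1)\ge(k+1)/2$ sinks.

Summing over the components proves the first two claims. For the last, distinct colliders use disjoint pairs of edges, so a path with at most $\delta$ edges has at most $\delta/2$ colliders. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 4.** We have $T\notin\mathrm{An}(\mathbf D_{i-1})$, since otherwise $Z\in\mathrm{An}(\mathbf D_{i-1})\subseteq\mathbf D_i$. Let $\mathbf P=\mathrm{Pa}_T\cap\mathbf D_i$, and suppose for contradiction that $\mathbf P\subseteq\mathbf R_i\setminus\{Q\}$.

Apply Condition 1 in $\mathcal G[\mathbf D_i]$ to a vertex $P\in\mathbf P$ and its child $T$. It shows that every neighbor of $P$ in $\mathbf D_i$ belongs to $\mathbf P\cup\{T\}\cup\mathrm{Ch}_T$. By acyclicity, every parent of $P$ in $\mathbf D_i$ belongs to $\mathbf P$.

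Since $T\in\mathbf D_i$, there is a directed path to $T$ from some $A\in\mathrm{An}(\mathbf D_{i-1})$, and $A\neq T$. This path lies in $\mathbf D_i$. Following it backward from $T$ gives $A\in\mathbf P$.

Now follow a directed path from $A$ to some $X\in\mathbf D_{i-1}$. It lies in $\mathrm{An}(\mathbf D_{i-1})$, so it avoids $T$ and $\mathrm{Ch}_T$. It therefore stays in $\mathbf P$, and $X\in\mathbf P$.

If $i=1$, then $X=Q$, contrary to our assumption. If $i\ge2$, then $\mathbf D_{i-1}$ is closed and contains the child $T$ of $X$, which is again a contradiction. ∎

The proofs of Theorems 5 and 9 use two auxiliary lemmas.

**Lemma 14.** *A removable vertex of a DAG is never an inner vertex of a shortest path in its moral graph.*

*Proof.* It suffices to show that the Markov boundary of a removable vertex $X$ is a clique of the moral graph. If $X$ is a sink, then $\mathit{Mb}_X=\mathrm{Pa}_X$ is a clique. Otherwise, following Mokhtarian et al. (2021), let $Z$ be the last child of $X$ in a causal order. By Condition 1, every other neighbor of $X$ is a parent of $Z$. By Condition 2, so is every parent of another child of $X$. Hence $\mathit{Mb}_X$ lies in the clique $\mathrm{Pa}_Z\cup\{Z\}$. ∎

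Fix $i\ge0$ and call the vertices of $\mathbf D_{i+1}\setminus\mathbf D_i$ *fresh*. Since $\mathbf R_i$ contains the sinks of $\mathcal G[\mathbf D_i]$,
$$\mathrm{An}(\mathbf R_i)=\mathrm{An}(\mathbf D_i).\tag{1}$$
A *route* is a walk $Q=V_0,V_1,\dots,V_n$ in $\mathcal M$ with three properties:

- (a) it consists of vertices of $\mathbf D_i$ followed by fresh vertices;
- (b) none of $V_1,\dots,V_n$ belongs to $\mathbf R_i$;
- (c) for every $k$, the prefix $V_0,\dots,V_k$ is a walk in $\mathrm{mor}(\mathrm{An}(\mathbf R_i\cup\{V_k\}))$.

**Lemma 15.**

1. *Every fresh vertex is the end of a route.*
2. *Every edge of $\mathcal G$ between two fresh vertices lies on a route.*
3. *If $i\ge1$ and $Z\to T$ with $Z$ fresh and $T\in\mathbf D_i$, then the edge $P-Z$ lies on a route for some $P\in\mathrm{Pa}_T\cap\mathbf D_i$.*

*Proof.* Call a trek $T,Z,\dots$ with at least one edge *outgoing* if $T$ is in $\mathbf D_i$ and all later vertices are outside $\mathbf D_i$. These later vertices are fresh.

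Every fresh vertex $X$ ends an outgoing trek: take any trek from $\mathbf D_i$ to $X$ and start it at its last visit to $\mathbf D_i$. If $X\to Y$ and $Y$ is fresh, appending $Y$ gives another outgoing trek. In part 3, the walk $T,Z$ is itself an outgoing trek. It therefore suffices to convert outgoing treks into routes, as follows.

If $i=0$, then $T=Q$ and we keep the trek unchanged.

If $i\ge1$, the first edge is $Z\to T$, because $\mathbf D_i$ is closed. Let $P$ be given by Lemma 4. Replace $T$ by a shortest path from $Q$ to $P$ in the connected graph $\mathrm{mor}(\mathbf D_i)$. By Lemma 14 applied to $\mathcal G[\mathbf D_i]$, and by the choice of $P$, no vertex of this path other than $Q$ is in $\mathbf R_i$. The vertices $P$ and $Z$ have the common child $T$. By (1), the path and the edge $P-Z$ thus lie in $\mathrm{mor}(\mathrm{An}(\mathbf R_i))$.

In both cases (a) and (b) hold. Each vertex of the trek between $T$ and a fresh vertex $V_k$ is an ancestor of $T$ or of $V_k$. Together with (1), this gives (c). ∎

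**Proof of Theorem 5.** If $Y\in\mathbf D_{i+1}$, take a route that ends at $Y$. By (b), (c) and Fact A, $Y\not\perp Q\mid\mathbf R_i$.

If $Y\notin\mathbf D_{i+1}$, then $\mathrm{An}(\{Y\})$ and $\mathrm{An}(\mathbf D_i)$ are disjoint ancestral sets. The moral graph of their union has no edge between them, so Fact A gives $Y\perp Q\mid\mathbf R_i$. ∎

**Proof of Lemma 6.** For part 1, the hypotheses imply $Z\notin\mathbf S\cup\{X,Y\}$. If $Z$ were removable, then $X\not\perp Y\mid\mathbf S$ would hold in $\mathcal G\setminus\{Z\}$. Fact A, applied to that graph, gives a path with no inner vertex in $\mathbf S\cup\{Z\}$. This path also lies in $\mathrm{mor}(\mathrm{An}(\mathbf S\cup\{X,Y,Z\}))$. Hence $X\not\perp Y\mid\mathbf S\cup\{Z\}$, a contradiction.

For part 2, the set $\mathbf V\setminus\mathbf U$ contains all sinks, so its set of ancestors is $\mathbf V$. The claim follows from Fact A. ∎

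**Proof of Lemma 7.** The procedure has four steps.

*Step 1: Making the tests monotone.* Let $Z_1,\dots,Z_n$ be the vertices outside $\mathbf S\cup\mathbf K\cup\{Y,W\}$, and let $\mathbf S_j=\mathbf S\cup\{Z_1,\dots,Z_j\}$. Test $Y$ and $W$ given $\mathbf S_n$.

If they are independent, the answers at $j=0$ and $j=n$ differ. Bisection then finds an index $j$ with $Y\not\perp W\mid\mathbf S_{j-1}$ and $Y\perp W\mid\mathbf S_j$. This does not require monotonicity. By Lemma 6, $Z_j$ is not removable. Add it to $\mathbf K$ and restart the step with the same $\mathbf S$.

After $a$ restarts and $\mathcal O((a+1)\log p)$ tests, we reach $Y\not\perp W\mid\mathbf S_n$. Put $\mathbf U=\mathbf V\setminus(\mathbf S_n\cup\{Y,W\})$. Then $\mathbf U\subseteq\mathbf K$ and $\mathbf U\cap H_Y=\varnothing$.

Say that two vertices are *linked through* $\mathbf U'$ if $\mathcal M$ has a path between them with all inner vertices in $\mathbf U'$. By Lemma 6, one test decides this for any $\mathbf U'\subseteq\mathbf U$, and $Y,W$ are linked through $\mathbf U$.

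*Step 2: Selecting blocks.* Call the connected components $\mathbf C_1,\mathbf C_2,\dots$ of $\mathcal H[\mathbf U]$ *blocks*. A family of blocks is *sufficient* if $Y$ and $W$ are linked through its union.

Start with $\mathscr B=\varnothing$. While $\mathscr B$ is not sufficient, use binary search to find the least $j$ for which $\mathscr B\cup\{\mathbf C_1,\dots,\mathbf C_j\}$ is sufficient, and add $\mathbf C_j$ to $\mathscr B$. The chosen indices decrease strictly. Hence deleting any $\mathbf C_j$ from the final family leaves a subfamily of one that was insufficient when $j$ was chosen. The final family is therefore minimal. If it has $\ell$ blocks, this step costs $\mathcal O((\ell+1)\log p)$ tests.

If $\ell=0$, then $Y-W$ is an edge of $\mathcal M$ that is not in $\mathcal H$. Add it and stop.

*Step 3: Ordering the blocks.* Take the subgraph of $\mathcal M$ induced by $Y$, $W$ and the chosen blocks, and contract each block to a vertex. Since blocks are connected and $\mathscr B$ is minimal, a shortest path from $Y$ to $W$ in the contracted graph visits all its vertices. A shortest path has no chords, so the contracted graph is exactly a path $Y,\mathbf B_1,\dots,\mathbf B_\ell,W$.

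A block $\mathbf C$ precedes a block $\mathbf C'$ on this path if and only if $Y$ is not linked to a fixed vertex of $\mathbf C'$ through the union of $\mathscr B\setminus\{\mathbf C\}$. Merge sort thus finds the order with $\mathcal O(\ell\log p)$ tests.

*Step 4: Locating the edges.* Put $\mathbf B_0=\{Y\}$, and list each $\mathbf B_j$ so that every prefix is connected in $\mathcal H$. Let $\mathbf A$ and $\mathbf A'$ be nonempty prefixes of $\mathbf B_{j-1}$ and $\mathbf B_j$. They are joined by an edge of $\mathcal M$ if and only if their first vertices are linked through $(\mathbf A\cup\mathbf A')\setminus\{Y\}$, which takes one test.

By binary search, find the shortest prefix $\mathbf A$ that is joined to $\mathbf B_j$, and then the shortest prefix $\mathbf A'$ that is joined to $\mathbf A$. Their last vertices are adjacent in $\mathcal M$.

Doing this for $j=1,\dots,\ell$ yields $b=\ell$ edges with $\mathcal O(\ell\log p)$ tests. The first edge is new because $\mathbf U\cap H_Y=\varnothing$. The others are new because they join different blocks. ∎

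**Proof of Lemma 8.** If $Y\in\mathbf L_j$, its parents lie in $\mathrm{An}(\mathbf D_j)\subseteq\mathbf D_{j+1}$. They do not lie in an earlier layer, because the union of the earlier layers is closed. So $\mathrm{Pa}_Y\subseteq\mathbf L_j\cup\mathbf L_{j+1}$.

Conditions 1 and 2 for $X$ depend only on the subgraph induced by $X$, its neighbors and the parents of its children. For $X\in\mathbf L_j$, these vertices lie in $\mathbf L_{j-1}\cup\mathbf L_j\cup\mathbf L_{j+1}$. Consequently:

- If $j\le i-2$, then $X\in\mathbf R_i$ if and only if $X\in\mathbf R_{i-1}$.
- If $j\in\{i-1,i\}$, then $X\in\mathbf R_i$ if and only if $X$ is removable in $\mathcal G[\mathbf J_i]$.

It remains to find the removable vertices of $\mathcal G[\mathbf J_i]$. Let $\mathbf A=\mathbf V\setminus\mathbf D_i$. Both $\mathbf A$ and $\mathbf A\cup\mathbf J_i$ are ancestral, since their complements are closed.

Take $X,Y\in\mathbf J_i$ and $\mathbf S\subseteq\mathbf J_i$, and let $\mathbf B$ be the set of ancestors of $\mathbf S\cup\{X,Y\}$ in $\mathcal G[\mathbf J_i]$. Then $\mathrm{An}(\mathbf A\cup\mathbf S\cup\{X,Y\})=\mathbf A\cup\mathbf B$. No vertex of $\mathbf B$ has a child in $\mathbf A$, so deleting $\mathbf A$ from $\mathrm{mor}(\mathbf A\cup\mathbf B)$ leaves $\mathrm{mor}(\mathbf B)$. By Fact A, $\mathbf S$ d-separates $X$ and $Y$ in $\mathcal G[\mathbf J_i]$ if and only if $X\perp Y\mid\mathbf S\cup\mathbf A$.

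Thus one CI test answers any d-separation query about $\mathcal G[\mathbf J_i]$. Since $\mathrm{mor}(\mathbf J_i)$ is a subgraph of $\mathcal M[\mathbf J_i]$, it can be found with $m_i$ tests. Fact C then gives the essential graph of $\mathcal G[\mathbf J_i]$.

Deleting the same vertex from two DAGs with equal skeletons and v-structures preserves this equality. Hence Markov equivalent DAGs have the same removable vertices, and we can read them off any member of the class. ∎

**Proof of Theorem 9.** Every edge added to $\mathcal H$ belongs to $\mathcal M$. Each iteration of line 7 adds an edge or marks a pair, so that loop terminates.

Fix $Q$. We show by induction that after $i$ rounds, $\mathbf D=\mathbf D_i$, $\mathbf R=\mathbf R_i$ and $\mathcal M[\mathbf D_i]\subseteq\mathcal H$. This is clear for $i=0$. Assume it for $i$. By Theorem 5, line 5 finds exactly the fresh vertices. Consider $\mathcal H$ when the loop of line 7 ends, so that every eligible pair is marked. We prove two claims.

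*Claim 1: If $Y$ is fresh, $W\in\mathit{Mb}_Y$, and either $W=Q$ or $H_W\cap H_Y\ne\varnothing$, then $W\in H_Y$.*

Otherwise $(Y,W)$ is eligible and hence marked. But line 8 prevents a pair that is adjacent in $\mathcal M$ from being marked.

*Claim 2: Every route is a walk in $\mathcal H$.*

Otherwise, let $V_{k-1}-V_k$ be the first edge of a route that is missing from $\mathcal H$, and put $Y=V_k$. By (a) and the induction hypothesis, $Y$ is fresh. Let $j\le k-1$ be the least index such that none of $V_j,\dots,V_{k-1}$ is in $H_Y$, and put $W=V_j$.

We have $W\neq Y$. This is clear if $j=k-1$. If $j<k-1$, then $W=Y$ would put $V_{j+1}$ in $H_Y$.

By the choice of $j$, either $W=Q$ or $V_{j-1}\in H_W\cap H_Y$. So $(Y,W)$ is eligible and hence marked. This means that $Y\perp W\mid\mathbf R_i\cup H'$, where $H'\subseteq H_Y$ was the neighborhood of $Y$ when the pair was marked.

On the other hand, by (b) and (c), the walk $V_j,\dots,V_k$ lies in $\mathrm{mor}(\mathrm{An}(\mathbf R_i\cup\{Y\}))$ and has no inner vertex in $\mathbf R_i\cup H'$. This contradicts Fact A and proves the claim.

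Next, we check that $\mathcal H$ contains every edge of $\mathcal G[\mathbf D_{i+1}]$.

- Edges inside $\mathbf D_i$ are covered by the induction hypothesis.
- Edges between fresh vertices are covered by Lemma 15 and Claim 2.
- If $i=0$, edges at $Q$ are covered by Claim 1.
- If $i\ge1$, each remaining edge has the form $Z\to T$ with $Z$ fresh and $T\in\mathbf D_i$. By Lemma 15 and Claim 2, $H_Z$ contains a parent $P\in\mathbf D_i$ of $T$. Since $P\in H_T$, Claim 1 gives $T\in H_Z$.

Any other edge of $\mathcal M[\mathbf D_{i+1}]$ with a fresh end joins two parents of a common child. That child lies in the closed set $\mathbf D_{i+1}$, so it is a common neighbor in $\mathcal H$, and Claim 1 applies. Hence $\mathcal M[\mathbf D_{i+1}]\subseteq\mathcal H$, and Lemma 8 yields $\mathbf R_{i+1}$. This completes the induction.

When $\mathbf F$ is empty, $\mathbf D_i$ is connected, ancestral and closed, so it is the component of $Q$. The outer loop treats every component. Therefore $\mathcal H=\mathcal M$ at line 13, and Fact C finishes the proof. ∎

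### A.3 Proofs of Section 4

**Proof of Proposition 10.** We count the tests by purpose.

1. *Finding layers.* A walk with $k$ colliders consists of $k+1$ treks, so $Y\in\mathbf D_{\kappa(Q,Y)+1}$. Line 5 is thus executed at most $2+\max_Y\kappa(Q,Y)$ times in the component of $Q$. This costs at most $2ph$ tests in total.
2. *Examining pairs.* Apart from Extend, an iteration of line 7 uses at most two tests. At most $m$ iterations add edges. At most $p+\mu$ iterations mark a pair, where $\mu$ is the number of ordered pairs at distance two in $\mathcal M$. We have $\mu\le p^2$ and $\mu\le\sum_X|\mathit{Mb}_X|^2\le2m\alpha$.
3. *Calls to Extend.* Every vertex of $\mathbf K$ has a child, so $|\mathbf K|\le m$. By Lemma 7, all calls together cost $\mathcal O(m\log p)$ tests.
4. *Lines 11 and 13.* Each vertex belongs to at most three sets $\mathbf J_i$. By Lemma 8 and Fact C, these lines cost $\mathcal O(m+p\Delta_{in}^22^{\Delta_{in}})$ tests.

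The total is $\mathcal O(ph+\mu+m\log p+p\Delta_{in}^22^{\Delta_{in}})$. The first and third bounds follow from $m\le p\Delta_{in}^2$ and $\alpha\le\Delta_{in}\Delta$.

For the second bound, use $h\le p$ and $\mu\le p^2$. If $2^{\Delta_{in}}\ge\log_2p$, then $m\log_2p\le p\Delta_{in}^22^{\Delta_{in}}$. Otherwise $\Delta_{in}<\log_2\log_2p$, and $m\log p=\mathcal O(p^2)$. ∎

The main step in the lower bound concerns the following family. Fix a rooted tree $\mathcal T$, directed away from its root, and distinct sinks $U_1,\dots,U_\ell$ of $\mathcal T$. Assign to each $U_j$ its own $k$ disjoint pairs of new vertices, and attach the *leg*
$$U_j\to B_1\leftarrow A_1\to B_2\leftarrow A_2\to\cdots\to B_k\leftarrow A_k,$$
where the sets $\{A_t,B_t\}$ are the assigned pairs. The order of the pairs and the two roles within each pair are hidden. The family has $(k!\,2^k)^\ell$ members, and their skeletons are distinct trees.

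**Lemma 16.** *An algorithm that performs at most $\tau$ CI tests identifies a uniformly random member of this family with probability at most $\exp(128\tau/k-\ell k/4)$.*

*Proof.* By averaging, we may assume that the algorithm is deterministic. We give it extra information and count the leaves of its decision tree.

*Probes.* A *probe* is a triple $(X,Y,\mathbf S)$ with $X$ and $Y$ on the same leg, which includes $U_j$. It is *open* if, strictly between $X$ and $Y$, every $B_t$ is in $\mathbf S$ and no $A_t$ is.

Paths in the graph are unique, every collider is a sink, and no vertex of $\mathcal T$ is a collider. A path meets at most two legs outside $\mathcal T$, and its part inside $\mathcal T$ is known. Hence each CI test is determined by at most two probes.

*A stronger oracle.* The oracle keeps each leg partitioned into *segments*, which are subpaths of the leg. Initially these are $\{U_j\}$ and the $k$ pairs. If a probe is not open, the oracle says only that. If it is open and its ends lie in different segments, the oracle merges these two segments and all segments between them. It then reveals the order, directed away from $U_j$, and the roles of all vertices in the merged segment. A probe within one segment has only one possible reply.

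Suppose that a leg has $n+1$ segments before a probe. We count the replies that leave it with $n'+1$ segments, where $0\le n'<n$.

- The $n-n'-1$ intermediate segments can be listed in $(n-1)!/n'!$ ways.
- There are two choices for the end that is closer to $U_j$.
- There are at most four choices for the roles in the two end segments.
- The roles in the intermediate segments are forced, because $B_t$ is the member of its pair that lies in $\mathbf S$.

So there are at most $8(n-1)!/n'!$ such replies.

*Weights.* Let $a=\lfloor k/8\rfloor$, and give a leg with $n+1$ segments the weight
$$\phi(n)=n!\binom{n+a}{a}\ge1.$$
For a probe between different segments, the weights that result from all possible replies sum to at most
$$\phi(n)+8(n-1)!\sum_{n'=0}^{n-1}\binom{n'+a}{a}=\phi(n)+8(n-1)!\binom{n+a}{a+1}=\Big(1+\frac8{a+1}\Big)\phi(n)\le e^{64/k}\phi(n).$$

Give each node of the decision tree the product of the weights of the legs. The root has weight $\phi(k)^\ell$, the depth is at most $2\tau$, and each leaf has weight at least one. Thus there are at most $e^{128\tau/k}\phi(k)^\ell$ leaves. Each leaf is correct for at most one member, so the success probability is at most
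$$e^{128\tau/k}\left(2^{-k}\binom{k+a}{a}\right)^{\ell}.$$

Finally, $\binom{k+a}{a}\le(9e)^{k/8}$. This is trivial for $a=0$. For $a\ge1$, it follows from $\binom{k+a}{a}\le(e(k+a)/a)^a$, whose right side increases with $a$. Since $\ln2-\frac18\ln(9e)>\frac14$, the lemma follows. ∎

**Proof of Theorem 12.** Suppose that the algorithm never performs more than $\tau$ tests. We give one family of instances for each of the three terms. If $\Delta<4$ or $h<4$, the corresponding term is covered by Example 1.

*Example 1: $\tau=\Omega(p\log p)$.* Directed paths on $\mathbf V$ have span one and $p!/2$ different skeletons. For fixed random bits, the algorithm has at most $2^\tau$ outputs. Averaging gives $2^\tau\ge p!/3$.

*Example 2: $\tau=\Omega(p\Delta)$ for $\Delta\ge4$.* Let $g=\lfloor\Delta/2\rfloor$ and $n=\lfloor p/(g+1)\rfloor$. Form $\mathcal G_0$ from a directed path on $p-ng\ge n$ vertices by giving each of its first $n$ vertices $g$ extra children. For each pair $e=\{Y,Y'\}$ of extra children of the same vertex, form $\mathcal G_e$ by adding the edge $Y\to Y'$. All these graphs have one source, in-degree at most two, and degree at most $g+2\le\Delta$.

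We claim that $\mathcal G_0$ and $\mathcal G_e$ agree on every test whose tested pair is not $e$. Neither graph has a v-structure, so moralization adds no edges. The ancestral sets in Fact A can differ only in $Y$, and only when $Y$ is not a tested variable. In both graphs the neighborhoods of $Y$ and $Y'$ are cliques, so a shortest path witnessing dependence has neither as an inner vertex. Such a path does not use the added edge, and it is a witness in both graphs. This proves the claim.

To succeed with probability $2/3$ on both graphs, the algorithm must therefore test the pair $e$ with probability at least $1/3$ when run on $\mathcal G_0$. Summing over $e$ gives $\tau\ge\frac n3\binom g2=\Omega(p\Delta)$.

*Example 3: $\tau=\Omega(ph)$ for $h\ge4$.* Let $k$ be an integer with $1\le k\le p/4$, and put $\ell=\lfloor p/(2k+2)\rfloor$. Then $\ell k\ge p/8$. Let $\mathcal T$ be the binary tree on $p-2k\ell\ge2\ell$ vertices that is filled level by level, from left to right. It has at least $\ell$ sinks and depth at most $\log_2p$.

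The members of the resulting family are connected. They have in-degree at most two, degree at most three, span at most $2k+1$, and diameter at most $4k+2\log_2p$. By Lemma 16, success with probability $2/3$ requires
$$\tau\ge\frac k{128}\Big(\frac p{32}-\ln\frac32\Big)=\Omega(pk).$$
The choice $k=\lfloor h/4\rfloor$ gives span at most $h$ and $\tau=\Omega(ph)$.

The largest of the three bounds is at least a third of their sum, which proves the theorem. ∎

**Proof of Corollary 13.** The upper bounds follow from Propositions 3 and 10. For the first lower bound, take $k=\lfloor\delta/8\rfloor$ in Example 3, so that the diameter is at most $\delta$. For the second, apply Lemma 16 with $\ell=1$ and $k=\lfloor(p-1)/2\rfloor$, where $\mathcal T$ is a single vertex or a single edge according to the parity of $p$. ∎
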